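# Forward-Backward Splitting for Lipschitz Accretive Operators in q-Uniformly Smooth Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forward-backward theorems of López, Martín-Márquez, Wang, and Xu require an inverse strongly accretive forward operator and a space that is uniformly convex and $q$-uniformly smooth. We assume only that the forward operator is Lipschitz, that the backward operator is $m$-accretive, and that their sum is accretive and has a zero. For $q$-uniformly smooth spaces we introduce a corrected forward-backward method with a fixed basic step size and occasional long steps. On average, it uses a bounded number of operator evaluations per iteration. With Halpern's anchor it converges strongly under the usual conditions on weights and errors. Without the anchor it converges weakly, provided the errors are summable and the space is also uniformly convex. With explicit weights and no errors, the residual after $N$ evaluations is $O(1/N)$, the order that is optimal in Hilbert spaces. In an arbitrary Banach space, such a residual is reached with $O(N\log\log N)$ evaluations. We also remove uniform convexity from the original strong convergence theorem.

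## 1. Introduction

Stationary evolution equations, variational inequalities, and many models of signal recovery lead to an inclusion

$$0\in (A+B)x, \tag{1.1}$$

in which $A$ is easy to evaluate and the resolvent $J_r=(I+rB)^{-1}$ is easy to compute. Forward-backward methods, which use only these two operations, go back to Lions and Mercier [1] and Passty [2] in Hilbert spaces.

López, Martín-Márquez, Wang, and Xu [3] studied (1.1) in a uniformly convex and $q$-uniformly smooth Banach space with smoothness coefficient $\kappa$. They assumed that $B$ is $m$-accretive, that $A$ is $\nu$-inverse strongly accretive of order $q$, and that a solution exists. Their Theorem 3.7 gives strong convergence of

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(J_{r_n}(x_n-r_n(Ax_n+a_n))+b_n\big) \tag{1.2}$$

when $\alpha_n\in(0,1]$, the errors $\|a_n\|+\|b_n\|$ are summable or $o(\alpha_n)$, and

$$\alpha_n\to0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf r_n\le\limsup r_n<(\nu q/\kappa)^{1/(q-1)}. \tag{1.3}$$

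Their Theorem 3.6 gives weak convergence of a Mann-type counterpart. Later work, such as [4, 5], retains inverse strong accretivity or its consequence that $I-rA$ is nonexpansive.

Our main purpose is to replace that assumption by Lipschitz continuity. The iteration then has to change. Indeed, let $A$ be the rotation of the plane by a right angle, and take $B=0$, $u=0$, $r_n=r$, $\alpha_n=1/(n+2)$, and no errors. Then (1.2) is unbounded for every $x_0\ne0$.

In Hilbert spaces the remedy is Tseng's correction [6] or the reflection of Malitsky and Tam [7]. Anchored methods of this kind find $w\in(A+B)y$ with $\|w\|\le\varepsilon$ in $O(1/\varepsilon)$ evaluations [8, 9], but their proofs rely on the inner product. The Banach space version of Tseng's method in [10] concerns monotone operators from $X$ to $X^*$, which is a different problem.

For accretive operators, two approaches are known.

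- One may regularize and let the steps vanish, as in Bruck [11] and Chidume and Zegeye [12]. The recent bound for this approach in Hilbert spaces is $O(1/\varepsilon^2)$ [13].
- One may approximate the resolvent of $A+B$ with increasing accuracy and apply a Halpern-type proximal theorem such as [14]. The work per iteration then tends to infinity. In this way Diakonikolas [15] obtained $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in Hilbert spaces. The estimate of Sabach and Shtern [16] carries this bound to Banach spaces, where it is the best that we know.

We study the scheme

$$\begin{aligned}
&z_n=\alpha_nu+(1-\alpha_n)x_{n-1}+b_n,\\
&w_n\in(A+B)y_n,\qquad \|y_n+\lambda_nw_n-z_n\|\le\sigma r\|w_n\|,\\
&x_n=z_n-\lambda_nw_n .
\end{aligned}\tag{1.4}$$

The step size $r$ and the tolerance $\sigma$ are fixed, and $(y_n,w_n)$ is computed by forward-backward steps of size $r$. Our basic choice is $\lambda_n=r2^{\beta k(n)}$, where $1/q<\beta<1$ and $2^{k(n)}$ is the largest power of two dividing $n$. The long steps are frequent enough to control the residual, and rare enough to keep the average cost bounded.

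For sufficiently small $\sigma$, we prove weak and strong convergence theorems for (1.4) in $q$-uniformly smooth spaces. Uniform convexity is needed only for weak convergence. For suitable weights and $b_n=0$ we obtain the complexity $O(1/\varepsilon)$, with no logarithmic factor. This applies to every $L^p$ with $1<p<\infty$. In an arbitrary Banach space we obtain $O(\varepsilon^{-1}\log\log\varepsilon^{-1})$.

The last two lines of (1.4) are a version of the hybrid proximal extragradient step of Solodov and Svaiter [17], and the anchor is Halpern's [18]. Steps indexed by $k(n)$ appear, for a different purpose, in the silver schedule of Altschuler and Parrilo [19]. The new ingredient is the use of such steps to stop a fixed relative error from accumulating in a Banach space.

Section 2 collects the known results that we need. Section 3 contains the convergence theorems and the rates, and also shows that (1.2) itself does not need uniform convexity. Section 4 gives applications.

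## 2. Preliminaries

Let $X$ be a real Banach space. For $1<q\le2$, it is *$q$-uniformly smooth* if its modulus of smoothness is $O(\tau^q)$. In that case $X^*$ is uniformly convex, and the normalized duality mapping $\mathcal J$ is single valued and uniformly continuous on bounded sets. We put $\mathcal J_qx=\|x\|^{q-2}\mathcal Jx$ and $\mathcal J_q0=0$. The subdifferential inequality reads

$$\|x+y\|^2\le\|x\|^2+2\langle y,\mathcal J(x+y)\rangle. \tag{2.1}$$

**Lemma 2.1** (see Xu [20]). *If $X$ is $q$-uniformly smooth, there is $\kappa\ge1$ such that*

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathcal J_qx\rangle+\kappa\|y\|^q,\qquad x,y\in X. \tag{2.2}$$

An operator $F:X\to2^X$ is *accretive* if $\|y-y'\|\le\|y-y'+\lambda(w-w')\|$ whenever $w\in Fy$, $w'\in Fy'$, and $\lambda>0$. In a smooth space this is equivalent to $\langle w-w',\mathcal J(y-y')\rangle\ge0$. It is *$m$-accretive* if, in addition, $I+\lambda F$ is onto for one, and hence every, $\lambda>0$. The resolvents $R_\lambda=(I+\lambda F)^{-1}$ are then nonexpansive, with fixed point set $F^{-1}(0)$. For $w\in Fy$ we have

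$$y=R_\lambda(y+\lambda w),\qquad \|y-R_\lambda y\|\le\lambda\|w\|. \tag{2.3}$$

A mapping $A$ is *$\nu$-inverse strongly accretive of order $q$* if
$$\langle Ax-Ay,\mathcal J_q(x-y)\rangle\ge\nu\|Ax-Ay\|^q$$
for all $x,y$. Such a mapping is accretive and $\nu^{-1/(q-1)}$-Lipschitz.

**Theorem 2.2** (see Reich [21]). *Let $X$ be uniformly smooth, and let $F$ be $m$-accretive with a zero. Then $Qu=\lim_{t\to\infty}R_tu$ exists in norm for every $u\in X$, and $Q$ is the sunny nonexpansive retraction onto $F^{-1}(0)$.*

The next statement combines Browder's demiclosedness principle with a lemma on weak cluster points.

**Lemma 2.3** (see [3, Lemmas 2.3 and 3.5]). *Let $X$ be uniformly convex with a Fréchet differentiable norm. Let $T$ and $T_n$ be nonexpansive mappings of $X$ with the same nonempty fixed point set $S$. If $\xi_n=T_n\xi_{n-1}$ and $\xi_n-T\xi_n\to0$, then $\{\xi_n\}$ converges weakly to a point of $S$.*

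**Lemma 2.4** (see Xu [22]). *Suppose that $0\le s_n\le(1-\alpha_n)s_{n-1}+\alpha_n\eta_n+c_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\eta_n\le0$, $c_n\ge0$, and $\sum c_n<\infty$. Then $s_n\to0$.*

## 3. Splitting Methods for Lipschitz Accretive Operators

Throughout this section we assume the following.

**(H)** $A:X\to X$ is $L$-Lipschitz with $L>0$, $B$ is $m$-accretive, $F=A+B$ is accretive, and $S=F^{-1}(0)\ne\emptyset$.

The sum is accretive whenever $A$ is. This is immediate in a smooth space; see [23] for the general case.

Fix $0<r\le1/(2L)$. For each $c\in X$, the mapping $s\mapsto J_r(c-rAs)$ is a $\frac12$-contraction, and its fixed point solves $c\in s+rFs$. Hence $F$ is $m$-accretive. Its resolvents $R_\lambda$ are used only in the proofs.

We first describe how to carry out the middle line of (1.4). Given $z\in X$, $h\ge1$, and $\sigma\in(0,1]$, put $m=\lceil\log_2(4h)\rceil$. A *sweep* from a point $s$ computes

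$$\begin{gathered}
c=\tfrac1hz+\big(1-\tfrac1h\big)s,\qquad s_0=s,\qquad s_i=J_r(c-rAs_{i-1})\quad(1\le i\le m),\\
y=s_m,\qquad w=\frac{c-y}{r}+Ay-As_{m-1}.
\end{gathered}\tag{3.1}$$

Then $w\in Fy$. Start from $s=z$, and repeat with $s$ replaced by $y$ until

$$\|y+rhw-z\|\le\sigma r\|w\|. \tag{3.2}$$

**Lemma 3.1.** *In any Banach space, this procedure stops after at most $C_0h\log(2h)\log(2h/\sigma)$ evaluations of $A$ and $J_r$, where $C_0$ is an absolute constant.*

*Proof.* Replacing $A,B,w$ by $rA,rB,rw$, we may assume that $r=1$ and $L\le\frac12$. Let $p=R_hz$, and consider a sweep from $s$, with $e=\|s-p\|$.

Since $p=R_1(z/h+(1-1/h)p)$, we have $\|R_1c-p\|\le(1-1/h)e$. The contraction property gives $\|s_i-R_1c\|\le2^{1-i}e$. As $2^m\ge4h$, it follows that

$$\|y-p\|\le\Big(1-\frac1{2h}\Big)e,\qquad \|y-s_{m-1}\|\le\frac32e. \tag{3.3}$$

Therefore the vector

$$w-\frac{z-p}{h}=\Big(1-\frac1h\Big)(s-p)-(y-p)+Ay-As_{m-1}$$

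has norm at most $3e$. This yields $\|y+hw-z\|\le4he$ and $\|w\|\ge\|z-p\|/h-3e$.

Thus (3.2) holds as soon as $7h^2e\le\sigma\|z-p\|$. By (3.3), this takes at most $2+2h\log(7h^2/\sigma)$ sweeps. Each sweep uses at most $2m+1$ evaluations. □

*Remark 3.2.* If $h=1$ and $rL\le\sigma/(1+\sigma)$, the single step $y=J_r(z-rAz)$, with $w=(z-y)/r+Ay-Az$, already satisfies (3.2). The update $z-rw=y-r(Ay-Az)$ is then exactly Tseng's.

The following estimate takes over the role played by nonexpansiveness of $I-rA$ in [3].

**Lemma 3.3.** *Let $X$ be $q$-uniformly smooth. If $w\in Fy$, $\lambda>0$, and $x=z-\lambda w$, then*

$$\|x-R_\lambda\zeta\|^q\le\|z-\zeta\|^q+\kappa\|x-y\|^q,\qquad\zeta\in X. \tag{3.4}$$

*In an arbitrary Banach space, (3.4) holds with $q=1$ and $\kappa=2$.*

*Proof.* Put $\xi=R_\lambda\zeta$, $\omega=(\zeta-\xi)/\lambda\in F\xi$, and $d=y-\xi$. By (2.2) and by convexity, respectively,

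$$\begin{aligned}
\|x-\xi\|^q&\le\|d\|^q+q\langle x-\xi-d,\mathcal J_qd\rangle+\kappa\|x-y\|^q,\\
\|z-\zeta\|^q&\ge\|d\|^q+q\langle z-\zeta-d,\mathcal J_qd\rangle .
\end{aligned}$$

Now $(z-\zeta)-(x-\xi)=\lambda(w-\omega)$ and $\langle w-\omega,\mathcal J_qd\rangle\ge0$. Subtraction gives (3.4).

In an arbitrary space, $y=R_\lambda(z+y-x)$ by (2.3). Hence $\|y-\xi\|\le\|z-\zeta\|+\|x-y\|$, which gives the second assertion. □

We now fix the parameters of (1.4). Choose numbers $h_k$ with $1\le h_k\le2^k$ for $k\ge0$, and put

$$\lambda_n=rh_{k(n)},\qquad \gamma_k=\frac{2^{k/q}}{h_k},\qquad \Gamma=\sum_{k\ge0}\gamma_k,\qquad \delta=\kappa^{1/q}\sigma. \tag{3.5}$$

Note that $\gamma_0=1$. Our condition on the tolerance $\sigma>0$ is

$$\delta\,\Gamma\le\frac1{240}. \tag{3.6}$$

For $q>1$, the *standard parameters* are

$$h_k=2^{\beta k},\qquad \beta=\tfrac12\big(1+\tfrac1q\big),\qquad \sigma=\frac{1-2^{1/q-\beta}}{240\,\kappa^{1/q}} .$$

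They satisfy (3.6). At most $N2^{-k}$ indices $n\le N$ have $k(n)=k$. By Lemma 3.1, the first $N$ iterations with these parameters therefore use at most

$$C_0N\sum_{k\ge0}2^{-k}h_k\log(2h_k)\log(2h_k/\sigma)=C(q,\kappa)\,N \tag{3.7}$$

evaluations. The series converges because $\beta<1$.

In the next three lemmas, and in all proofs concerning (1.4), we rescale so that $r=1$. We write

$$v_n=\|w_n\|,\qquad V[a,n]=\Big(\sum_{j=a}^nv_j^q\Big)^{1/q}.$$

Thus $\lambda_n\ge1$ and $\|x_n-y_n\|\le\sigma v_n\le\delta v_n$.

An *exact trajectory* with weights $\theta_j\in[0,1]$ starts from a point $\xi_a$ and is defined for $j>a$ by

$$\zeta_j=\theta_ju+(1-\theta_j)\xi_{j-1},\qquad \xi_j=R_{\lambda_j}\zeta_j,\qquad \omega_j=\frac{\zeta_j-\xi_j}{\lambda_j}\in F\xi_j. \tag{3.8}$$

For $\bar x\in S$, the points $\zeta_j$ and $\xi_j$ stay in the ball about $\bar x$ of radius $\max\{\|u-\bar x\|,\|\xi_a-\bar x\|\}$.

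**Lemma 3.4.** *Assume either case of Lemma 3.3, and put $\pi_j=\|z_j-\theta_ju-(1-\theta_j)x_{j-1}\|$. For $n>a\ge0$, both $\|z_n-\zeta_n\|$ and $\|x_n-\xi_n\|$ are at most*

$$\|x_a-\xi_a\|\prod_{j=a+1}^n(1-\theta_j)+\sum_{j=a+1}^n\pi_j+\delta V[a+1,n]. \tag{3.9}$$

*If $a\ge1$ and $\xi_a=y_a$, they are at most $2\delta V[a,n]+\sum_{j=a+1}^n\pi_j$, and*

$$\|w_n-\omega_n\|\le\frac2{\lambda_n}\Big(2\delta V[a,n]+\sum_{j=a+1}^n\pi_j\Big). \tag{3.10}$$

*Proof.* By the definition of $\pi_j$ and by (3.4),

$$\|z_j-\zeta_j\|\le(1-\theta_j)\|x_{j-1}-\xi_{j-1}\|+\pi_j,\qquad \|x_j-\xi_j\|^q\le\|z_j-\zeta_j\|^q+(\delta v_j)^q.$$

Minkowski's inequality gives $((P+E)^q+e^q)^{1/q}\le P+(E^q+e^q)^{1/q}$ for nonnegative $P,E,e$. Hence (3.9) follows by induction.

For the remaining assertions, use $\|x_a-y_a\|\le\delta v_a$ and $\lambda_n(w_n-\omega_n)=(z_n-\zeta_n)-(x_n-\xi_n)$. □

In (3.10), the relative errors of about $2^k$ steps contribute a factor of order $2^{k/q}$, and a long step divides it by $h_k$. The next lemma adds these contributions over all scales. It uses a binary decomposition like the one in the Rademacher–Menshov inequality.

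**Lemma 3.5.** *Let $X$ be $q$-uniformly smooth and assume (3.6). Let $\bar x\in S$, and let $I=[m,n]$ be an interval of positive integers. Put*

$$D=\max_{j\in I}\|z_j-\bar x\|,\qquad P=\sum_{j\in I}\|z_j-x_{j-1}\|,\qquad P_*=\max_{j\in I}\|z_j-x_{j-1}\|.$$

*Then*

$$V[m,n]\le6D\sum_{k\ge k(m)}\gamma_k+4P^{1/q}\sum_{k\ge0}\gamma_k\min\{P,2^kP_*\}^{1-1/q}\le\Gamma(6D+4P). \tag{3.11}$$

*Proof.* For $s\in I$ put $s^-=s-2^{k(s)}$, and call $s$ a *root* if $s^-<m$.

Taking $\zeta=\bar x$ in (3.4) gives $\lambda_sv_s=\|z_s-x_s\|\le2D+\delta v_s$. Since $\delta\le\lambda_s/3$, we get $v_s\le3D/\lambda_s$. If $s$ is a root, set $c_s=3D/\lambda_s$.

If $s$ is not a root, consider the exact trajectory with zero weights that starts from $y_{s^-}$ at index $s^-$. Repeated use of (2.3) gives $\|\omega_s\|\le v_{s^-}$. By (3.10), $v_s\le v_{s^-}+c_s$, where

$$c_s=\frac2{\lambda_s}\big(2\delta V[s^-,s]+P_s\big),\qquad P_s=\sum_{s^-<j\le s}\|z_j-x_{j-1}\|.$$

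Start from any $j\in I$ and apply $s\mapsto s^-$ until a root is reached. Each application deletes the lowest nonzero binary digit. Hence every index $s$ visited satisfies $s\le j<s+2^{k(s)}$, and so

$$v_j\le\sum_{s\in I}c_s\mathbf 1_{[s,\,s+2^{k(s)})}(j).$$

Indices with $k(s)=k$ are spaced $2^{k+1}$ apart, so their intervals $[s,s+2^k)$ are disjoint. The triangle inequality in $\ell^q$ yields

$$V[m,n]\le\sum_{k\ge0}2^{k/q}\Big(\sum_{s\in I,\ k(s)=k}c_s^q\Big)^{1/q}. \tag{3.12}$$

Fix $k$. A root with $k(s)=k$ lies in $[m,m+2^k)$, so there is at most one. There is none if $k<k(m)$, because the only multiple of $2^k$ in that interval is then $m$.

For the other indices with $k(s)=k$, the intervals $[s^-,s]$ are disjoint subsets of $I$. Therefore

$$\sum_sV[s^-,s]^q\le V[m,n]^q,\qquad \sum_sP_s^q\le P\min\{P,2^kP_*\}^{q-1}.$$

Substituting in (3.12), we obtain

$$V[m,n]\le3D\sum_{k\ge k(m)}\gamma_k+4\delta\Gamma\,V[m,n]+2P^{1/q}\sum_{k\ge0}\gamma_k\min\{P,2^kP_*\}^{1-1/q}.$$

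Since $4\delta\Gamma\le\frac12$, this proves (3.11). □

**Lemma 3.6.** *If $\Gamma<\infty$ and $\theta_j\to0$, then $\omega_j\to0$ along every exact trajectory.*

*Proof.* Let $\rho$ be the radius of the ball described after (3.8). Then $\|\omega_j\|\le2\rho/\lambda_j$. Since $I-R_\lambda$ is $2$-Lipschitz, (2.3) also gives

$$\|\omega_j\|\le\|\omega_{j-1}\|+4\rho\theta_j,\qquad j\ge a+2.$$

For fixed $k$, an index with $k(j)=k$ occurs every $2^{k+1}$ steps. Hence $\limsup\|\omega_j\|\le2\rho/h_k$. Finally, $h_k\ge2^{k/q}/\Gamma\to\infty$. □

### 3.1. Weak Convergence

We first treat (1.4) without an anchor. The proof transfers convergence from exact trajectories, in the spirit of the asymptotic equivalence arguments described in [5]. We do not include the Mann relaxation allowed in [3, Theorem 3.6].

**Theorem 3.7.** *Let $X$ be uniformly convex and $q$-uniformly smooth. Assume (H), (3.5), and (3.6). If $\alpha_n\equiv0$ and $\sum\|b_n\|<\infty$, then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (1.4) converge weakly to the same point of $S$.*

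*Proof.* Fix $\bar x\in S$ and put $b=\sum\|b_n\|$. Comparison with the constant trajectory $\bar x$ in (3.9) gives
$$\|z_j-\bar x\|\le\|x_0-\bar x\|+b+\delta V[1,n],\qquad j\le n.$$
By (3.11),

$$V[1,n]\le\Gamma\big(6\|x_0-\bar x\|+10b\big)+\tfrac1{40}V[1,n].$$

Thus $\sum v_n^q<\infty$. In particular, $x_n-y_n\to0$.

For each $a$, let $\{\xi^a_n\}$ be the exact trajectory with zero weights and $\xi_a^a=x_a$. By (2.3) and Lemma 3.6, $\xi^a_n-R_1\xi^a_n\to0$. Lemma 2.3 shows that $\xi_n^a\rightharpoonup\bar x_a$ for some $\bar x_a\in S$. By (3.9),

$$\sup_{n\ge a}\|x_n-\xi_n^a\|\le\varepsilon_a:=\sum_{j>a}\|b_j\|+\delta\Big(\sum_{j>a}v_j^q\Big)^{1/q},$$

and $\varepsilon_a\to0$. It follows that $\|\bar x_a-\bar x_{a'}\|\le\varepsilon_a+\varepsilon_{a'}$, so $\bar x_a$ converges in norm to some $x\in S$.

For $f\in X^*$ of norm one, $\limsup_n|f(x_n-x)|\le\varepsilon_a+\|\bar x_a-x\|$. Letting $a\to\infty$ completes the proof. □

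### 3.2. Strong Convergence

With an anchor, we need neither uniform convexity nor any regularity of the weights.

**Theorem 3.8.** *Let $X$ be $q$-uniformly smooth. Assume (H), (3.5), and (3.6). Let $u,x_0\in X$ and $\alpha_n\in[0,1]$, and suppose that*

(i) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

(ii) *$\sum\|b_n\|<\infty$ or $\|b_n\|=o(\alpha_n)$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ generated by (1.4) converge in norm to $Qu$, and $w_n\to0$.*

*Proof.* Put $\bar x=Qu$ and $\rho=\max\{\|u-\bar x\|,\|x_0-\bar x\|\}$. Let $\{\xi_n\}$ be the exact trajectory with weights $\alpha_n$ and $\xi_0=x_0$.

*Step 1: the exact trajectory converges.* Let $u_t=R_tu$, so that $(u-u_t)/t\in Fu_t$. Accretivity and Lemma 3.6 give, for fixed $t$,

$$\langle u-u_t,\mathcal J(\xi_n-u_t)\rangle\le t\|\omega_n\|\,\|\xi_n-u_t\|\to0.$$

Let $t\to\infty$, using Theorem 2.2 and the uniform continuity of $\mathcal J$ on bounded sets. Since $\zeta_n-\xi_{n-1}\to0$, we obtain $\limsup\langle u-\bar x,\mathcal J(\zeta_n-\bar x)\rangle\le0$. By (2.1),

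$$\|\xi_n-\bar x\|^2\le\|\zeta_n-\bar x\|^2\le(1-\alpha_n)\|\xi_{n-1}-\bar x\|^2+2\alpha_n\langle u-\bar x,\mathcal J(\zeta_n-\bar x)\rangle.$$

Lemma 2.4 shows that $\xi_n\to\bar x$.

*Step 2: a partition of the indices.* Set $m_1=1$. Given $m_i$, let $K_i$ be the largest integer in $[0,i]$ such that $2^{K_i}\sup_{j\ge m_i}\alpha_j\le1$. Let $m_{i+1}$ be the least multiple of $2^{K_i}$ for which $\sum_{m_i\le j<m_{i+1}}\alpha_j\ge1$. By (i) and (ii), the intervals $I_i=[m_i,m_{i+1}-1]$ satisfy

$$1\le\sum_{j\in I_i}\alpha_j\le2,\qquad k(m_i)\to\infty,\qquad \varepsilon_i:=\sum_{j\in I_i}\|b_j\|\to0. \tag{3.13}$$

*Step 3: boundedness.* Put

$$d_i=\|x_{m_i-1}-\xi_{m_i-1}\|,\qquad E_i=\delta V[m_i,m_{i+1}-1],\qquad H_i=d_i+\varepsilon_i+E_i.$$

By (3.9), both $\|x_j-\xi_j\|$ and $\|z_j-\zeta_j\|$ are at most $H_i$ on $I_i$, and

$$d_{i+1}\le e^{-1}d_i+\varepsilon_i+E_i. \tag{3.14}$$

For $j\in I_i$ we therefore have

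$$\|z_j-\bar x\|\le\rho+H_i,\qquad \|z_j-x_{j-1}\|\le\alpha_j(2\rho+H_i)+\|b_j\|. \tag{3.15}$$

So Lemma 3.5 applies on $I_i$ with $D\le\rho+H_i$ and $P\le4\rho+3H_i$. It gives

$$E_i\le\delta\Gamma(22\rho+18H_i)\le\tfrac14(\rho+H_i),$$

and hence $E_i\le(\rho+d_i+\varepsilon_i)/3$. Since $e^{-1}+\frac13<1$, (3.14) shows that $\{d_i\}$ is bounded. Then $\{H_i\}$ is bounded too.

*Step 4: the discrepancy vanishes.* By (3.15), the quantities $D$ and $P$ attached to $I_i$ are bounded, while $P_*\to0$. In (3.11), the first term tends to zero because $k(m_i)\to\infty$. The second tends to zero by dominated convergence, since $q>1$ and $\Gamma<\infty$.

Thus $E_i\to0$. Then (3.14) gives $d_i\to0$, so $H_i\to0$. We conclude that $x_n-\xi_n\to0$, $w_n\to0$, and $x_n-y_n\to0$. □

When $A$ is inverse strongly accretive, uniform convexity can also be dropped without changing the iteration (1.2).

**Theorem 3.9.** *Let $X$ be $q$-uniformly smooth, let $A:X\to X$ be $\nu$-inverse strongly accretive of order $q$, and let $B$ be $m$-accretive, with $S\ne\emptyset$. Suppose that $\alpha_n\in(0,1]$, that (1.3) holds, and that $\|a_n\|+\|b_n\|$ is summable or $o(\alpha_n)$. Then the sequence (1.2) converges in norm to $Qu$.*

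*Proof.* After discarding finitely many terms, (2.2) and (1.3) provide $c>0$ with

$$\|(I-r_nA)x-(I-r_nA)y\|^q\le\|x-y\|^q-c\|Ax-Ay\|^q. \tag{3.16}$$

By Lemma 2.4, the distance between the sequences with and without errors tends to zero. We may thus assume $a_n=b_n=0$ and, after a translation, $Qu=0$.

Put $x_n'=J_{r_n}(x_n-r_nAx_n)$ and $\Delta_n=\|x_n\|-\|x_n'\|\ge0$. The iterates are bounded, $x_{n+1}-x_n'\to0$, and

$$\|x_{n+1}\|\le\|x_n\|-\Delta_n+\alpha_n\|u\|. \tag{3.17}$$

We claim that if $n_l\to\infty$ and $\Delta_{n_l+j}\to0$ for each fixed $j\ge0$, then $\limsup_l\langle u,\mathcal Jx_{n_l+1}\rangle\le0$.

Let $g_n=x_n-r_n(Ax_n-A0)$. Accretivity of $B$ gives $\|x_n'\|^2\le\langle g_n,\mathcal Jx_n'\rangle$, so $\|x_n'\|\le\|g_n\|\le\|x_n\|$. Along $n=n_l+j$, (3.16) then gives $g_n-x_n\to0$, whence
$$\langle x_n,\mathcal Jx_n+\mathcal Jx_n'\rangle-2\|x_n\|^2\to0.$$
Uniform convexity of $X^*$ implies $\mathcal Jx_n-\mathcal Jx_n'\to0$ along these indices. Consequently $\mathcal Jx'_{n_l+j}-\mathcal Jx_{n_l+1}\to0$ for every $j$.

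Next let $u_t=R_tu$, so that $(u-u_t)/t-Au_t\in Bu_t$. Accretivity of $B$ and (3.16) give

$$\frac{2r_n}{t}\langle u-u_t,\mathcal J(x_n'-u_t)\rangle\le\|x_n-u_t\|^2-\|x_n'-u_t\|^2.$$

Given $\varepsilon>0$, use Theorem 2.2 to fix $t$ such that the pairing on the left is within $\varepsilon$ of $\langle u,\mathcal Jx_n'\rangle$ for all $n$. Summing over $n_l\le n<n_l+H$ yields
$$\limsup_l\langle u,\mathcal Jx_{n_l+1}\rangle\le\varepsilon+Ct/H,$$
where $C$ does not depend on $H$. Letting $H\to\infty$ and then $\varepsilon\to0$ proves the claim.

Fix $\varepsilon>0$. By the claim and a diagonal argument, there are $H$ and $\eta>0$ such that, for large $n$, we have $\langle u,\mathcal Jx_{n+1}\rangle\le\varepsilon$ unless one of $\Delta_n,\dots,\Delta_{n+H}$ exceeds $\eta$.

Take the intervals $I_i$ of (3.13). By (3.17), the sums $\sum_{n\in I_i}\Delta_n$ are bounded. The number of exceptional indices in $I_i$ is therefore bounded, and the sum of their weights $\alpha_n$ tends to zero. By (2.1),
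$$\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,\mathcal Jx_{n+1}\rangle.$$
Hence $s_n=\max\{\|x_n\|^2-2\varepsilon,0\}$ satisfies $s_{m_{i+1}}\le e^{-1}s_{m_i}+o(1)$ and $\max_{n\in I_i}s_n\le s_{m_i}+o(1)$. So $s_n\to0$ for every $\varepsilon>0$, which proves the theorem. □

### 3.3. Rate of Convergence

We return to (1.4). To obtain the best rate, we make the anchor weight proportional to the length of the step:

$$t_n=1+\sum_{j=1}^nh_{k(j)},\qquad \alpha_n=\frac{2h_{k(n)}}{t_n},\qquad b_n=0. \tag{3.18}$$

Since $t_n\ge n+h_{k(n)}$ and $h_{k(n)}\le n$, we have $\alpha_n\in(0,1]$. Also $\alpha_1=1$, so $z_1=u$.

**Theorem 3.10.** *Let $X$ be $q$-uniformly smooth, or let $X$ be any Banach space and put $q=1$, $\kappa=2$. Assume (H), (3.5), and (3.18). Let $N\ge1$, and suppose that $\delta\sum_{2^k\le N}\gamma_k\le1/240$. Then (1.4) satisfies*

$$\|w_n\|\le\frac{16\operatorname{dist}(u,S)}{r(n+1)},\qquad1\le n\le N. \tag{3.19}$$

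*Proof.* Fix $\bar x\in S$ and put

$$D=\|u-\bar x\|,\qquad \eta=\delta\sum_{2^k\le N}\gamma_k,\qquad W=\max_{j\le N}t_jv_j,\qquad M=2D+2\eta W.$$

As $t_n\ge n+1$, it suffices to prove $W\le16D$.

Splitting $[1,N]$ into dyadic intervals and using $h_k\le2^k$, we get
$$\delta V[1,N]\le\delta W\sum_{2^k\le N}2^{k/q}2^{-k}\le\eta W.$$
Because $\alpha_1=1$, the exact trajectory from $x_0$ with weights $\alpha_j$ stays within $D$ of $\bar x$ for $j\ge1$. By (3.9), $\|x_j-\bar x\|\le D+\eta W$, and so $\|y_j-\bar x\|\le D+2\eta W$ for $1\le j\le N$. Hence these points $y_j$, and all exact trajectories starting from them, stay within $M$ of $u$.

Put $\mu_j=2/t_j$, so that $\alpha_j=\mu_j\lambda_j$, and define

$$g_j=w_j+\mu_j(y_j-u),\qquad \varphi_j=\max\{t_j\|g_j\|-2M,\,0\}.$$

Let $1\le a<n\le N$. Consider the exact trajectory with weights $\alpha_j$ and $\xi_a=y_a$. Set $\omega_a=w_a$ and $g_j^*=\omega_j+\mu_j(\xi_j-u)$, so that $g_a^*=g_a$. From (3.8) and (2.3),

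$$\lambda_jg_j^*=(1-\alpha_j)(\xi_{j-1}-\xi_j),\qquad \|\xi_{j-1}-\xi_j\|\le\lambda_j\|\omega_{j-1}+\mu_j(\xi_{j-1}-u)\|.$$

Therefore
$$\|g_j^*\|\le(1-\alpha_j)\big(\|g_{j-1}^*\|+(\mu_{j-1}-\mu_j)M\big).$$
Since $1-\alpha_j\le(t_{j-1}/t_j)^2$ and $t_{j-1}^2(\mu_{j-1}-\mu_j)\le2(t_j-t_{j-1})$, the quantity $t_j^2\|g_j^*\|-2Mt_j$ is nonincreasing. It follows that $t_n\|g_n^*\|-2M\le\varphi_a$.

Lemma 3.4, with $\pi_j=0$, gives
$$\|w_n-\omega_n\|\le4\delta V[a,n]/\lambda_n,\qquad \|y_n-\xi_n\|\le3\delta V[a,n].$$
As $\mu_n\le1/\lambda_n$, we conclude that

$$\varphi_n\le\varphi_a+\frac{7\delta\,t_nV[a,n]}{\lambda_n}. \tag{3.20}$$

For $2^K<n\le2^{K+1}$, choose $a=\max\{n-2^{k(n)},2^K\}$. The interval $[a,n]$ has at most $2^{k(n)+1}$ elements. Moreover, $k(2^K+j)=k(j)$ for $0<j<2^K$, so

$$t_n\le t_{2^{K+1}}\le2t_{2^K}+h_{K+1}\le4t_{2^K}\le4t_a.$$

Hence $t_nV[a,n]\le8\cdot2^{k(n)/q}W$, and (3.20) becomes

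$$\varphi_n\le\varphi_a+56\,\delta\gamma_{k(n)}W.$$

Now iterate the passage from $n$ to $a$. The value of $k(\cdot)$ increases strictly until a power of two is reached. It then decreases strictly until the index is $1$. Each value of $k$ is thus used at most twice, so $\varphi_n\le\varphi_1+112\eta W$.

Finally, $g_1=y_1-x_1$. Hence $t_1\|g_1\|\le\delta W\le2M$ and $\varphi_1=0$. For all $n\le N$ we obtain

$$t_nv_n\le t_n\|g_n\|+2M\le4M+112\eta W=8D+120\eta W\le8D+\tfrac12W.$$

Therefore $W\le16D$. □

**Corollary 3.11.** *Assume (H), and run (1.4) with $r=1/(2L)$, the choices (3.18), and the procedure (3.1).*

(i) *If $X$ is $q$-uniformly smooth and the standard parameters are used, then $y_n\to Qu$ in norm and*
$$\operatorname{dist}\big(0,(A+B)y_n\big)\le\frac{32L\operatorname{dist}(u,S)}{n+1},\qquad n\ge1. \tag{3.21}$$
*Computing $y_1,\dots,y_n$ takes at most $C(q,\kappa)\,n$ evaluations of $A$ and $J_r$.*

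(ii) *If $X$ is any Banach space and $N\ge4$, there are parameters $h_k$ and $\sigma$, depending only on $N$, for which (3.21) holds for $n\le N$. The first $N$ iterations take at most $CN\log\log N$ evaluations, where $C$ is absolute.*

*Proof.* (i) We have $\alpha_n\le2n^{\beta-1}\to0$. Also $t_n=O(n)$, so $\sum\alpha_n=\infty$. Apply Theorems 3.8 and 3.10 together with (3.7).

(ii) Put $K=\lfloor\log_2N\rfloor$, $h_k=\max\{1,2^k/K^3\}$, and $\sigma=1/(960K^4)$. With $q=1$ and $\kappa=2$,
$$\delta\sum_{k\le K}\gamma_k\le2\sigma(K+1)K^3\le\frac1{240},$$
so Theorem 3.10 applies. By Lemma 3.1, an iteration with $h_{k(n)}=1$ costs $O(\log K)$ evaluations. The remaining iterations together cost at most $\sum_{k\le K}N2^{-k}\cdot2^kK^{-3}\cdot O(K^2)=O(N)$. □

*Remark 3.12.* The order in (i) is optimal already in Hilbert spaces; see Park and Ryu [24]. The usual shift example gives the same lower bound in every $p$-norm, for methods that start at $0$ and stay in the span of the computed values of $A$. This class includes ours when $B=0$ and $u=0$.

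On $\mathbb R^{N+1}$, let $Ue_i=e_{i+1}$ for $i\le N$ and $Ue_{N+1}=-e_1$. The mapping $Ax=\frac L2(x-Ux)-Le_1$ is accretive and $L$-Lipschitz, and its only zero is $\bar x=(1,\dots,1)$. After $N$ evaluations, the output $y$ lies in the span of $e_1,\dots,e_N$, so the coordinates of $Ay$ sum to $-L$. By Hölder's inequality,
$$\|Ay\|_p\ge L(N+1)^{1/p-1}=\frac{L\|\bar x\|_p}{N+1}.$$

We do not know whether the factor $\log\log N$ in (ii) is necessary. Nor do we know whether Theorems 3.7 and 3.8 remain true without the long steps.

## 4. Applications

In this section $X$ is $q$-uniformly smooth, and $\{y_n\}$ is generated as in Corollary 3.11(i). Thus $n$ iterations cost at most $C(q,\kappa)\,n$ evaluations.

### 4.1. Variational Inequality Problems

Let $C\subset X$ be closed and convex, and suppose that there is a sunny nonexpansive retraction $Q_C$ of $X$ onto $C$. It satisfies $\langle x-Q_Cx,\mathcal J(c-Q_Cx)\rangle\le0$ for $x\in X$ and $c\in C$. Given $A_0:C\to X$, consider the problem of finding $y\in C$ with

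$$\langle A_0y,\mathcal J(c-y)\rangle\ge0,\qquad c\in C. \tag{4.1}$$

Aoyama, Iiduka, and Takahashi [25] proved weak convergence of an iteration for (4.1) when $A_0$ is inverse strongly accretive and $X$ is uniformly convex and $2$-uniformly smooth.

**Corollary 4.1.** *Let $A_0$ be accretive and $L$-Lipschitz, and suppose that the solution set $S$ of (4.1) is nonempty. Run the method with $A=A_0Q_C$ and $J_r=Q_C$. Then $\{y_n\}\subset C$ converges in norm to a solution, and*

$$\langle A_0y_n,\mathcal J(c-y_n)\rangle\ge-\frac{32L\operatorname{dist}(u,S)}{n+1}\,\|c-y_n\|,\qquad c\in C.$$

*Proof.* For $y\in C$, let $By$ be the set of all $v$ such that $\langle v,\mathcal J(c-y)\rangle\le0$ for every $c\in C$. For $y\notin C$, let $By=\emptyset$. Adding the defining inequalities at two points shows that $B$ is accretive. Since $(x-Q_Cx)/r\in B(Q_Cx)$, it is $m$-accretive with resolvent $Q_C$.

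The operator $A+B=A_0+B$ is accretive and has zero set $S$, so (H) holds. Apply Corollary 3.11(i), (3.19), and the inclusion $w_n-A_0y_n\in By_n$. □

### 4.2. Fixed Points of Lipschitz Pseudocontractions

A mapping $T$ is a pseudocontraction if $I-T$ is accretive. Corollary 4.5 of [3] treats strict pseudocontractions in Hilbert spaces. The next result needs neither strictness nor an inner product.

**Corollary 4.2.** *Let $T:X\to X$ be a $K$-Lipschitz pseudocontraction with a fixed point. Run the method with $A=I-T$, $B=0$, and $L=1+K$. Then $\{y_n\}$ converges in norm to a fixed point of $T$, and*

$$\|y_n-Ty_n\|\le\frac{32(1+K)\operatorname{dist}(u,\operatorname{Fix}T)}{n+1}.$$

*Proof.* This is Corollary 3.11(i) for the stated operators. □

### 4.3. Strongly Accretive Inclusions

Restarting the method gives linear convergence, at a cost proportional to the condition number.

**Corollary 4.3.** *Assume (H). Suppose that $0<\mu\le L$ and that $\langle w-w',\mathcal J(y-y')\rangle\ge\mu\|y-y'\|^2$ whenever $w\in Fy$ and $w'\in Fy'$. Let $\bar x$ be the zero of $F$, and let $0<\varepsilon\le\frac12$. Then a point $y$ with $\|y-\bar x\|\le\varepsilon\|u-\bar x\|$ can be computed with*
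$$O\big((L/\mu)\log(1/\varepsilon)\big)$$
*evaluations of $A$ and $J_r$. The implied constant depends only on $q$ and $\kappa$.*

*Proof.* Take $n=\lceil64L/\mu\rceil$. Strong accretivity and (3.19) give $\|y_n-\bar x\|\le\|w_n\|/\mu\le\frac12\|u-\bar x\|$. Replace $u$ by $y_n$ and repeat, for a total of $\lceil\log_2(1/\varepsilon)\rceil$ runs. □
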